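\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\C}{\mathcal C}
\newcommand{\Rep}{\mathcal R}
\newcommand{\loss}{\mathcal L}
\newcommand{\real}{\mathbb R}
\newcommand{\tX}{X^\natural}
\newcommand{\tW}{\widetilde W}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\tr}{tr}

\title{Low-rank approximation under entrywise bounds:\\ computing the regularity projection oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

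\begin{abstract}
Low-rank estimation with a non-quadratic loss often calls for a matrix that has low rank and bounded entries at the same time. Ding, Zhang and Chen showed that an oracle for projecting onto such matrices yields global linear convergence, and left open whether the oracle can be computed. Existing methods for this projection have only local guarantees, or incur an additive error that does not shrink with the optimal error.

We show that the projection can be computed to relative error $1+\varepsilon$, with every entrywise bound met exactly, if the output may have rank $O(\varepsilon^{-2}r\log^2 d)$ in place of $r$. The running time is nearly linear in the size of the matrix and polynomial in $r$ and $1/\varepsilon$. For nonnegative low-rank approximation, one logarithm suffices. Conversely, for bounded entries it is NP-hard to achieve any constant approximation ratio while inflating the rank by any constant factor, already at a fixed rank. Our approximate projection can replace the exact one in the averaged projected gradient method, which then runs in nearly linear time for one-bit matrix completion.
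\end{abstract}

\section{Introduction}

This paper studies \emph{low-rank approximation under entrywise bounds}. Given $Z\in\real^{d_1\times d_2}$ and a rank $r$, the task is to solve
\begin{equation}\label{eq:main}
\OPT:=\min_{X\in\C_r}\fro{Z-X}^2,\qquad \C_r:=\{X\in\C:\rank(X)\le r\}.
\end{equation}
The set $\C$ is either a \emph{box} $\{X:\max_{ij}|X_{ij}|\le\xi\}$ or a \emph{one-sided set} $\{X:X_{ij}\ge b_{ij}\text{ for all }i,j\}$ with arbitrary real $b_{ij}$. Boxes arise for ratings and logits \cite{KIP}. The one-sided set with $b=0$ gives nonnegative low-rank approximation \cite{SN}.

\paragraph{Non-quadratic loss and the regularity projection oracle}
A solver for \eqref{eq:main} is what Ding, Zhang and Chen \cite{DZC} call a regularity projection oracle. Losses such as the likelihood of one-bit matrix completion are well conditioned only on matrices that are both low-rank and bounded. Their averaged projected gradient method (AVPG) uses the oracle to stay among such matrices, and converges globally and linearly.

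For constraints on the singular values, the oracle reduces to a truncated SVD. For the box, which all of their completion and ranking applications require, they knew of no efficient implementation and used a heuristic. Their guarantees for these applications are therefore conditional.

\paragraph{Goal and challenges with entrywise bounds}
We seek a fast algorithm whose output has three properties:
\begin{itemize}
\item it lies in $\C$ exactly;
\item its rank is at most $r$ times a polylogarithm of the dimension;
\item its squared error is at most $(1+\varepsilon)\OPT$, however small $\OPT$ may be.
\end{itemize}
The last property is what linear convergence needs, since an additive oracle error becomes an error floor.

The obvious ways to move a truncated SVD into the box fail. Take $\xi=1$, $d_1=d_2=n$ and $0<\delta\le n^{-2}$. The matrix with entries $1+\delta-(i-j)^2/n^2$ has rank three, but clipping it subtracts $\delta I$ and makes the rank nearly full. The matrix $\mathbf 1\mathbf 1^\top+\delta e_1e_1^\top$ is at distance $\delta$ from $\C_1$, but rescaling it into the box moves it by about $n\delta$.

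\paragraph{Our algorithm and contributions}
Write $d=d_1+d_2$.
\begin{itemize}
\item Algorithmically, we achieve all three properties in time $\widetilde O(d_1d_2r^{5/2}\varepsilon^{-5})$, with no assumption on $Z$ (Theorem~\ref{thm:alg}). The output rank is $O(\varepsilon^{-2}r\log^2d)$ for a box and $O(\varepsilon^{-2}r\log d)$ for a one-sided set.
\item In terms of complexity, we show that for a box the rank must be inflated by more than a constant factor. With output rank $O(r)$, every constant approximation ratio is NP-hard (Theorem~\ref{thm:hard}).
\item For non-quadratic losses, we show that AVPG keeps its global linear convergence with our projection (Theorem~\ref{thm:avpg}). This gives relative-error guarantees for well-conditioned losses, and an unconditional form of AVPG for one-bit matrix completion.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} gives the algorithm, its guarantee and the lower bounds. Section~\ref{sec:app} treats non-quadratic losses, and Section~\ref{sec:disc} lists what remains open. The main proofs are in the appendices.

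\subsection{Related work and comparison}\label{sec:related}

\paragraph{Alternating methods}
Problem \eqref{eq:main} is usually attacked by block coordinate descent \cite{KIP} or by alternating projections \cite{SN,Bud}. The theory for these methods gives stationarity, or local convergence near a regular intersection point of the two sets.

\paragraph{Convex relaxation}
The relaxation in \cite{GRG} solves \eqref{eq:main} when it happens to be tight. In general one can minimize over the box intersected with a max-norm ball \cite{SS}, apply a random projection as in \cite{ALSV}, and rescale. This folklore combination is the closest predecessor of our algorithm. It gives rank $O(\varepsilon^{-2}r\log d)$, but adds $\varepsilon\xi\sqrt{d_1d_2}$ to the Frobenius error.

\paragraph{Approximation algorithms and hardness}
Without entrywise constraints, rank inflation gives global guarantees for well-conditioned losses \cite{AS}. Averaging low-rank projections goes back to \cite{AHHL}; the matrix oracles used in this line of work are spectral \cite{Gar}. At fixed rank, approximation schemes are known for several entrywise $\ell_p$ losses \cite{Ban,ABH}. Hardness is known for the $\ell_\infty$ loss \cite{GS} and, under a coloring conjecture, for matrix completion with inflated rank \cite{HMRW}. In \eqref{eq:main}, by contrast, the loss is the Frobenius norm and every entry is observed.

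\paragraph{Comparison}
To our knowledge, no earlier polynomial-time method with output rank $r\cdot\mathrm{polylog}(d)$ was shown to have a dimension-free approximation ratio for \eqref{eq:main}.

Several of our tools are standard. The sketched matrix multiplicative weights update is from \cite{AK}, and switching between objective and constraint steps is from \cite{Pol}. Lemma~\ref{lem:cover} follows the pattern of online primal--dual covering \cite{BN}. The hardness proof uses polynomial encodings of sparse graphs as in \cite{AFR}, and colors vertices by a net as in \cite{HMRW}. The new ingredients are the exact repair of violations that are dominated by a rank-one matrix, its use inside the optimization loop, and the multi-scale reduction.

\paragraph{Notation}
Let $\ell=1+\lceil\log_2d\rceil$, and let $\widetilde O$ hide powers of $\log d$. The entrywise product is $\odot$, and $\|\cdot\|$ is the Euclidean norm. The $(i,j)$ entry of $\viol(W)$ is the distance from $W_{ij}$ to the interval that $\C$ allows there. We use the norm
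\[
\|A\|_{(m)}:=\Big(\sum_{i\le m}\sigma_i(A)^2\Big)^{1/2}\le\fro A .
\]

\section{Algorithm and guarantees}\label{sec:alg}

\subsection{Algorithm description}

By scaling we take $\xi=1$. Let $L=\ell$ for the box and $L=1$ for a one-sided set. For $\varepsilon\in(0,1]$ and a large absolute constant $c$, set
\[
\eta=\frac{\varepsilon}{1300\sqrt r},\quad k=\lceil c\eta^{-2}\ln d\rceil,\quad K=L(2r+k)+1,\quad \zeta=\frac{\eta}{2\ell},\quad T=\lceil16\zeta^{-2}\ln d\rceil .
\]
If $K\ge\min\{d_1,d_2\}$, we return the entrywise projection of $Z$ onto $\C$, which is at least as close to $Z$ as any point of $\C_r$. We assume otherwise from now on, so that $T=d^{O(1)}$.

We say that positive vectors $u,v$ \emph{cover} a matrix $H\ge0$ if $H_{ij}\le u_iv_j$ for all $i,j$. The algorithm has three components. The first repairs a covered violation at a cost comparable to $\fro{uv^\top}$.

\begin{lem}[Repair]\label{lem:repair}
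From positive vectors $u,v$ one can build, in time $\widetilde O(d_1d_2)$, an affine map $\Rep(W)=\Phi\odot W+\Psi$ with $0\le\Phi_{ij}\le1$ such that:
\begin{enumerate}
\item[(a)] $\Rep(W)\in\C$ whenever $u,v$ cover $\viol(W)$;
\item[(b)] $\Rep(W)$ and $\Rep(W)-W$ have rank at most $L\rank(W)+1$;
\item[(c)] $\fro{\Rep(X)-X}\le3\|u\|\|v\|$ for every $X\in\C$;
\item[(d)] $\op{\Phi\odot E}\le\sqrt L\op E$ and $\nuc{\Phi\odot E}\le\sqrt L\nuc E$ for every $E$.
\end{enumerate}
\end{lem}

The second finds either a cheap cover or a direction in which to move.

\begin{lem}[Cover or certificate]\label{lem:cover}
Given $H\ge0$ and $\mu>0$, one pass over $H$ finds one of the following:
\begin{itemize}
\item a cover of $H$ with $\|u\|^2,\|v\|^2\le2\mu$;
\item a certificate $G\ge0$, vanishing where $H$ does, with $\op G\le1$ and $\ip GH\ge\mu/\ln d$.
\end{itemize}
\end{lem}

The third is an online learner for the nuclear norm ball.

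\begin{lem}[Learner]\label{lem:learner}
Let $\nu>0$. There is a randomized procedure that, in round $t=1,\dots,T$, specifies $A_t\in\real^{d_1\times d}$ and $B_t\in\real^{d_2\times d}$, and then receives a matrix $G_t$ with $\op{G_t}\le1$. Except with probability $d^{-c'}$, for any desired constant $c'$, it satisfies $\fro{A_t}^2+\fro{B_t}^2\le3\nu$ for all $t$, and
\[
\frac1T\sum_{t=1}^T\ip{G_t}{A_tB_t^\top-D}\le\zeta\nu\qquad\text{whenever }\nuc D\le\nu .
\]
A round costs $\widetilde O(d_1d_2\zeta^{-3})$ operations. Applying $A_t$ or $B_t$ to a vector costs $\widetilde O(d_1d_2\zeta^{-1})$.
\end{lem}

\begin{algorithm}[tbh]
\caption{Approximate regularity projection $\widehat{\mathcal P}_\varepsilon(Z)$}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Anchor:} compute $Y$ with $\rank(Y)\le2r$ and $\op{Z-Y}\le2\sigma_{2r+1}(Z)$.
\STATE \textbf{First candidate:} with $m_0=\max_{ij}\viol(Y)_{ij}$, let $V_0=Y/(1+m_0)$ for the box and $V_0=Y+m_0\mathbf 1\mathbf 1^\top$ for a one-sided set. Let $\rho_0=\fro{Z-V_0}$, and return $V_0$ if $\rho_0=0$.
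\FOR{$\rho=2^{-j}\rho_0$, $j=0,\dots,\lceil\log_2(7d)\rceil$}
\STATE Start a new learner with $\nu=9\sqrt r\rho$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Sketching step:} draw $\Gamma\in\real^{d\times k}$ with i.i.d.\ $N(0,1/k)$ entries. Set $\tW=Y+(A_t\Gamma)(B_t\Gamma)^\top$. Let $\tilde u,\tilde v$ be $\sqrt{2\eta}$ times the vectors of row norms of $A_t\Gamma$ and $B_t\Gamma$.
\STATE \textbf{Covering step:} apply Lemma~\ref{lem:cover} to $H=(\viol(\tW)-\tilde u\tilde v^\top)_+$ with $\mu=\eta\nu$.
\IF{it returns a cover $u',v'$}
\STATE \textbf{Repair step:} build $\Rep$ from $u_i=(u_i'^2+\tilde u_i^2)^{1/2}$ and $v_j=(v_j'^2+\tilde v_j^2)^{1/2}$. Record the candidate $V=\Rep(\tW)$. Let $G_t$ be $\Phi\odot(V-Z)$, rescaled to operator norm in $[\frac12,1]$ unless it is zero.
\ELSE
\STATE \textbf{Separation step:} let $G_t$ be the certificate, with its sign flipped at the entries where $\tW$ lies below the allowed interval.
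\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} the candidate closest to $Z$.
\end{algorithmic}
\end{algorithm}

\paragraph{The role of the anchor}
Algorithm~\ref{alg:main} sketches only a correction to the truncated SVD $Y$. The correction we look for has nuclear norm $O(\sqrt{r\,\OPT})$. The sketching error therefore scales with the optimal error, and not with the size of the box.

\paragraph{The role of the repair map}
The sketching error at entry $(i,j)$ is bounded by a row quantity times a column quantity. For a one-sided set, we remove the resulting violation by adding a rank-one matrix. For a box we divide entry $(i,j)$ by $1+u_iv_j$. This could destroy low rank, so we first round $u$ to logarithmically many values. The division is then a column scaling within each of $L$ groups of rows.

\subsection{Approximation guarantee}

We count arithmetic operations, including square roots and Gaussian draws.

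\begin{thm}\label{thm:alg}
Let $\C$ be a box or a one-sided set. For every $Z$, $r$ and $\varepsilon\in(0,1]$, Algorithm~\ref{alg:main} uses $\widetilde O(d_1d_2r^{5/2}\varepsilon^{-5})$ operations and always returns a matrix $V\in\C_K$. Here $K=O(\varepsilon^{-2}r\log^2d)$ for a box and $K=O(\varepsilon^{-2}r\log d)$ for a one-sided set. With probability at least $0.9$,
\begin{equation}\label{eq:guar}
\fro{Z-V}^2\le\fro{Z-X}^2+\varepsilon\|Z-X\|_{(K)}^2\qquad\text{for all }X\in\C_r .
\end{equation}
In particular, $\fro{Z-V}^2\le(1+\varepsilon)\OPT$.
\end{thm}

\paragraph{Interpretation of Theorem~\ref{thm:alg}}
The theorem needs no incoherence, no singular value gap, and no slack between $X$ and the boundary of $\C$. The error term in \eqref{eq:guar} involves only the top $K$ singular values of the residual. This matters in matrix completion, where $Z$ contains a sparse gradient with a very large Frobenius norm.

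Keeping the best of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$. The theorem also holds for a box intersected with $\{X\mathbf 1=0\}$, the set used for rank aggregation in \cite{DZC}; see Appendix~\ref{app:rowsum}.

\subsection{Limits on rank and running time}

\begin{thm}\label{thm:hard}
Let $\C$ be the box with $\xi=1$. For all integers $A,M\ge1$ there is a constant $r$ for which the following task is NP-hard: given a rational matrix $Z$, find $V\in\C_{Ar}$ with
\[
\fro{Z-V}\le M\min_{X\in\C_r}\fro{Z-X}.
\]
This holds even when $\rank(Z)\le r$.
\end{thm}

\paragraph{Interpretation of Theorem~\ref{thm:hard}}
The oracle of \cite{DZC} cannot be implemented as stated unless $\mathrm P=\mathrm{NP}$. Since $r$ is fixed, even a running time of $d^{f(r)}$ does not help. This separates \eqref{eq:main} from the fixed-rank problems in \cite{Ban,ABH}, which have approximation schemes. Table~\ref{tab} summarizes the situation.

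\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
Method & Output rank & Frobenius error\\\hline
Clipping & up to $\min\{d_1,d_2\}$ & $\le\sqrt\OPT$\\
SVD and rescaling & $r$ & can be $\Omega(d)\sqrt\OPT$\\
Max-norm and sketching & $O(\varepsilon^{-2}r\log d)$ & $\sqrt\OPT+\varepsilon\xi\sqrt{d_1d_2}$\\
Algorithm~\ref{alg:main} & $O(\varepsilon^{-2}r\log^2d)$ & $(1+\varepsilon)\sqrt\OPT$\\\hline
NP-hard (Theorem~\ref{thm:hard}) & $O(r)$ & $O(\sqrt\OPT)$
\end{tabular}
\caption{Methods whose output lies exactly in the box.}\label{tab}
\end{table}

\paragraph{Essentiality of quadratic time}
One might hope to avoid touching all entries when $Z$ is given by its factors. Let $x_1,\dots,x_n,y_1,\dots,y_n\in\{0,1\}^m$ and $Z_{ij}=(m+1-\ip{x_i}{y_j})/m$. This matrix has rank at most $r=m+1$, and it lies in the unit box exactly when no $x_i$ is orthogonal to a $y_j$.

An algorithm with any finite approximation ratio therefore returns $V=Z$ exactly when there is no orthogonal pair. If $V$ is given by factors of width $n^{o(1)}$, this equality can be tested from Gram matrices in time $n^{1+o(1)}$. Under the strong exponential time hypothesis, for each $\gamma>0$ there is $m=O(\log n)$ for which orthogonal pairs cannot be detected in time $O(n^{2-\gamma})$ \cite{Wil}. The same lower bound thus applies to the projection.

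\section{Consequences for non-quadratic losses}\label{sec:app}

We now minimize a differentiable loss $\loss$ over $\C_r$, and compare the result with a fixed matrix $\tX\in\C_r$.

\subsection{Averaged projected gradient with a computable oracle}

\paragraph{Problem setup}
We use the approximate restricted strong convexity and smoothness conditions of \cite{DZC}, together with a gradient bound.

\begin{defn}\label{def:reg}
Let $0<\alpha\le\beta$ and $\epsilon_\alpha,\epsilon_\beta,\epsilon_\nabla\ge0$. The loss is \emph{regular at rank $m$} if, for all $X,X'\in\C_m$,
\begin{gather}
\tfrac\alpha2\fro{X'-X}^2-\epsilon_\alpha\le\loss(X')-\loss(X)-\ip{\nabla\loss(X)}{X'-X}\le\tfrac\beta2\fro{X'-X}^2+\epsilon_\beta,\label{eq:rsc}\\
\|\nabla\loss(X)\|_{(2m)}\le\beta\fro{X-\tX}+\epsilon_\nabla.\label{eq:grad}
\end{gather}
\end{defn}

With $\kappa=\beta/\alpha$ and $X_0\in\C_K$, the AVPG step becomes
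\begin{equation}\label{eq:avpg}
X_{t+1}=\Big(1-\frac1{2\kappa}\Big)X_t+\frac1{2\kappa}\widehat{\mathcal P}_\varepsilon\Big(X_t-\frac2\alpha\nabla\loss(X_t)\Big).
\end{equation}

\paragraph{Theoretical guarantees}
In the next two statements we assume that every call to $\widehat{\mathcal P}_\varepsilon$ satisfies \eqref{eq:guar}. Repetition ensures this with high probability.

\begin{thm}\label{thm:avpg}
Let $\varepsilon\le1/(18\kappa^2)$ and $h_t=\loss(X_t)-\loss(\tX)$.
\begin{enumerate}
\item[(a)] If $\loss$ is regular at rank $(t+1)K$, then
\[
h_t\le\Big(1-\frac1{2\kappa}\Big)^th_0+\epsilon_\alpha+2\kappa\epsilon_\beta+\frac{2\varepsilon\epsilon_\nabla^2}{\alpha}.
\]
\item[(b)] Let $t_0=\lceil2\kappa\ln(48\kappa)\rceil$ and let $\loss$ be regular at rank $(t_0+1)K$. Let a period consist of $t_0$ steps \eqref{eq:avpg} followed by $X\leftarrow\widehat{\mathcal P}_\varepsilon(X)$. After $s$ periods the iterate $X\in\C_K$ satisfies
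\[
\fro{X-\tX}^2\le2^{-s}\fro{X_0-\tX}^2+O\Big(\frac{\epsilon_\nabla^2}{\alpha^2}+\frac{\epsilon_\alpha+\kappa\epsilon_\beta}{\alpha}\Big).
\]
\end{enumerate}
\end{thm}

Part (a) gives a guarantee that needs no statistical model.

\begin{cor}\label{cor:general}
Suppose that $\loss$ is nonnegative and $\beta$-smooth on $\real^{d_1\times d_2}$, and $\alpha$-strongly convex on $\C$. If $\varepsilon\le1/(18\kappa^2)$, then $X_t\in\C_{(t+1)K}$ and
\[
\loss(X_t)\le(1+4\kappa\varepsilon)\min_{X\in\C_r}\loss(X)+e^{-t/(2\kappa)}\loss(X_0).
\]
\end{cor}

Examples include logistic PCA with bounded logits, and bounded or nonnegative weighted approximation with positive weights.

\subsection{Entrywise sampling and the box}

\paragraph{Problem setup}
Let $\C$ be a box of constant radius $\xi$, let $N=d_1d_2$, and let $\psi(\theta)=\log(1+e^\theta)$. We observe $n$ independent pairs $(\omega_i,y_i)$. The position $\omega_i$ is uniform, and $y_i$ is Bernoulli with mean $\psi'(\tX_{\omega_i})$. The loss is
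\[
\loss(X)=\frac Nn\sum_{i=1}^n\big[\psi(X_{\omega_i})-y_iX_{\omega_i}\big].
\]
We assume $d\ln d\le n\le N$. Constants in this subsection may depend on $\xi$.

\paragraph{Theoretical guarantees}
The loss is regular with a constant condition number.

\begin{lem}\label{lem:sampling}
For each $m\ge r$, with probability $1-O(1/d)$, the loss is regular at rank $m$ with $\alpha=\psi''(\xi)/2$, an absolute constant $\beta$, and $\epsilon_\alpha,\epsilon_\beta,\epsilon_\nabla^2=O(Nmd\log d/n)$.
\end{lem}

We apply Theorem~\ref{thm:avpg}(b) with $X_0=0$, $\varepsilon=1/(18\kappa^2)$ and $s=O(\log d)$. Since $(t_0+1)K=O(r\log^2d)$, we obtain the following.

\begin{cor}\label{cor:onebit}
With probability $1-O(1/d)$, AVPG with Algorithm~\ref{alg:main} uses $\widetilde O(d_1d_2r^{5/2})$ operations, keeps every iterate in the box, and returns a matrix $X$ of rank $O(r\log^2d)$ with
\[
\frac{\fro{X-\tX}^2}{d_1d_2}=O\Big(\frac{rd\log^3d}{n}\Big).
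\]
\end{cor}

\paragraph{Interpretation of Corollary~\ref{cor:onebit}}
The method reuses the same samples throughout and needs no initialization. Its error bound exceeds the one in \cite{DZC} by a factor $\log^2d$, which comes from the inflated rank. In exchange, it no longer calls an NP-hard subroutine.

\section{Discussion}\label{sec:disc}

Projection onto bounded low-rank matrices is intractable under constant rank inflation, and has a nearly linear-time approximation scheme under polylogarithmic inflation. We leave three questions open.
\begin{itemize}
\item \textbf{The exact inflation.} There is a gap between our superconstant lower bound and the upper bound $O(\log^2d)$. We do not know whether output rank $\mathrm{poly}(r/\varepsilon)$ is achievable in polynomial time.
\item \textbf{Nonnegativity.} The proof of Theorem~\ref{thm:hard} uses both sides of the box. It does not settle whether nonnegative approximation needs superconstant inflation.
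\item \textbf{Practical versions.} We have not optimized the constants or exponents in Algorithm~\ref{alg:main}, and we have not tested it numerically. We also do not know whether the two extra logarithms in Corollary~\ref{cor:onebit} are needed for this method.
\end{itemize}

\appendix

\section{Proofs and lemmas for Section~\ref{sec:alg}}

\subsection{Lemmas for the three components}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
For a one-sided set, take $\Rep(W)=W+uv^\top$. All four claims are immediate.

For the box, let $\bar u_i$ be the least number of the form $2^p\|u\|/\sqrt{d_1}$, $p=0,1,\dots$, that is at least $u_i$. Since $u_i\le\|u\|$, the vector $\bar u$ takes at most $L$ values. Also $\bar u_i^2\le4u_i^2+\|u\|^2/d_1$, so $\|\bar u\|\le3\|u\|$. Put
\[
\Phi_{ij}=\frac1{1+\bar u_iv_j},\qquad\Psi=0 .
\]
Claim (a) holds because $|W_{ij}|\le1+\bar u_iv_j$. Claim (c) holds because $1-\Phi_{ij}\le\bar u_iv_j$ and $|X_{ij}|\le1$.

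Let $\Pi_p$ be the coordinate projection onto the rows where $\bar u$ takes its $p$-th value. There are diagonal matrices $D_p$ with entries in $[0,1]$ such that
\[
\Phi\odot E=\sum_p\Pi_pED_p,\qquad \Phi\odot E-E=\sum_p\Pi_pE(D_p-I).
\]
Both matrices have rank at most $L\rank(E)$, which proves (b). For any vector $x$,
\[
\|(\Phi\odot E)x\|^2=\sum_p\|\Pi_pED_px\|^2\le L\op E^2\|x\|^2 .
\]
This is the first bound in (d). The second follows by duality, since $E\mapsto\Phi\odot E$ is self-adjoint.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Start with $a_i=\mu/d_1$ and $b_j=\mu/d_2$, and visit each pair $(i,j)$ once. If $a_ib_j<H_{ij}^2$, raise $a_i$ and $b_j$ by a common amount $m_{ij}$ until their product equals $H_{ij}^2$. Otherwise put $m_{ij}=0$. Halt, in the middle of a raise if necessary, as soon as $\sum m_{ij}=\mu$.

If this never happens, then $u_i=\sqrt{a_i}$ and $v_j=\sqrt{b_j}$ form the required cover.

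Otherwise, let $a_{ij}$ and $b_{ij}$ be the values of $a_i$ and $b_j$ just after the raise at $(i,j)$. Set $G_{ij}=m_{ij}/\sqrt{a_{ij}b_{ij}}$ at the raised pairs, and zero elsewhere. At a raised pair $H_{ij}\ge\sqrt{a_{ij}b_{ij}}$, so $\ip GH\ge\mu$. Each $a_i$ stays in $[\mu/d_1,\mu/d_1+\mu]$, and hence
\[
\sum_j\frac{m_{ij}}{a_{ij}}\le\int_{\mu/d_1}^{\mu/d_1+\mu}\frac{\mathrm da}a=\ln(1+d_1)\le\ln d .
\]
The same holds for columns. By Cauchy--Schwarz,
\[
x^\top Gy\le\Big(\sum_{ij}\frac{m_{ij}}{a_{ij}}x_i^2\Big)^{1/2}\Big(\sum_{ij}\frac{m_{ij}}{b_{ij}}y_j^2\Big)^{1/2}\le\|x\|\|y\|\ln d .
\]
Thus $G/\ln d$ is a certificate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Let $\gamma=\zeta/4$ and
\[
M_t=\begin{pmatrix}0&G_t\\G_t^\top&0\end{pmatrix},\qquad S_t=-\gamma\sum_{\tau<t}M_\tau,\qquad P_t=\frac{e^{S_t}}{\tr e^{S_t}} .
\]
The Golden--Thompson inequality and $e^{-\gamma M_t}\preceq I-\gamma M_t+\gamma^2I$ give
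\[
\tr e^{S_{t+1}}\le\tr e^{S_t}\cdot\exp(-\gamma\ip{M_t}{P_t}+\gamma^2).
\]
We also have $\tr e^{S_1}=d$ and $\tr e^{S_{T+1}}\ge\exp(\gamma\op{\sum_tG_t})$. For $\nuc D\le\nu$ it follows that
\begin{equation}\label{eq:mmw}
\frac1T\sum_t\ip{M_t}{P_t}\le-\frac1T\Big\|\sum_tG_t\Big\|_{\mathrm{op}}+\gamma+\frac{\ln d}{\gamma T}\le\frac1{\nu T}\sum_t\ip{G_t}D+\frac\zeta2 .
\end{equation}

We next approximate $P_t^{1/2}$. Since $\op{S_t}\le\gamma T=O(\zeta^{-1}\log d)$, a Taylor polynomial $p$ of degree $O(\zeta^{-1}\log d)$ agrees with $e^{x/2}$ up to a factor $1\pm\zeta/20$ on the spectrum of $S_t$. Using $O(\zeta^{-2}\log d)$ Gaussian probes, estimate $\fro{p(S_t)}$ up to a factor $1\pm\zeta/20$. All these estimates succeed with the stated probability, because $T=d^{O(1)}$.

Let $Q_t$ be $p(S_t)$ divided by the estimate. It has the same eigenvectors as $P_t^{1/2}$, and the eigenvalues agree up to a factor $1\pm\zeta/6$. Hence $\nuc{Q_t^2-P_t}\le\zeta/2$ and $\fro{Q_t}^2\le3/2$.

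Let $A_t$ and $B_t$ be the first $d_1$ and the last $d_2$ rows of $\sqrt{2\nu}\,Q_t$. Then $\fro{A_t}^2+\fro{B_t}^2\le3\nu$, and
\[
\ip{G_t}{A_tB_t^\top}=\nu\ip{M_t}{Q_t^2}\le\nu\ip{M_t}{P_t}+\zeta\nu/2 .
\]
Together with \eqref{eq:mmw}, this proves the bound. We never form $Q_t$. A product with $S_t$ costs $O(d_1d_2)$, which gives the operation counts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

We use two inequalities:
\begin{align}
\ip AE&\le\|A\|_{(K)}\fro E&&\text{if }\rank(E)\le K,\label{eq:dual1}\\
\ip AE&\le\|A\|_{(K)}\big(\fro E+\nuc E/\sqrt K\big)&&\text{for every }E.\label{eq:dual2}
\end{align}
The first follows from von Neumann's trace inequality. For the second, split $A$ into its top $K$ singular components and a remainder. The remainder has operator norm at most $\|A\|_{(K)}/\sqrt K$.

\paragraph{Step 1: feasibility and cost}
Clearly $V_0\in\C_K$. In a repair step, Cauchy--Schwarz gives
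\[
\viol(\tW)_{ij}\le u'_iv'_j+\tilde u_i\tilde v_j\le u_iv_j .
\]
Since $\rank(\tW)\le2r+k$, Lemma~\ref{lem:repair} shows that every candidate lies in $\C_K$.

Subspace iteration finds the anchor in time $\widetilde O(d_1d_2r)$ with probability $0.99$ \cite[Theorem 1]{MM}. The rescaling of $G_t$ uses $O(\log d)$ power iterations. There are $\widetilde O(\zeta^{-2})$ rounds, each of cost $\widetilde O(d_1d_2\zeta^{-3})$. This gives the stated running time.

\paragraph{Step 2: the good event}
Write $W=Y+A_tB_t^\top$ for the unsketched matrix of a round. Condition on $A_t,B_t$, and denote their rows by $a_i,b_j$. By the Johnson--Lindenstrauss lemma, $\Gamma$ preserves all squared row norms up to a factor $1\pm\eta$, and all inner products $\ip{a_i}{b_j}$ up to $\eta\|a_i\|\|b_j\|$. The failure probability is an arbitrarily small inverse power of $d$ when $c$ is large.

There are $d^{O(1)}$ rounds. So with probability $0.9$ the anchor, the learners, the power iterations and all sketches succeed. This event does not depend on $X$, and we assume it from now on. In every round we then have
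\begin{equation}\label{eq:sketch}
\begin{gathered}
|\tW_{ij}-W_{ij}|\le\tilde u_i\tilde v_j,\qquad\|\tilde u\|^2+\|\tilde v\|^2\le9\eta\nu,\\
\fro{\tW-W}\le\tfrac32\eta\nu,\qquad\nuc{\tW-W}\le4\nu .
\end{gathered}
\end{equation}
These bounds use $\fro{A_t}^2+\fro{B_t}^2\le3\nu$ and $\nuc{AB^\top}\le\frac12(\fro A^2+\fro B^2)$.

\paragraph{Step 3: the right radius}
Fix $X\in\C_r$ and let $e=\|Z-X\|_{(K)}$. By Weyl's inequality,
\[
\sigma_{2r+1}(Z)\le\sigma_{r+1}(Z-X)\le e/\sqrt r .
\]
Since $\rank(X-Y)\le3r\le K$, we obtain
\[
\fro{X-Y}\le e+\sqrt{3r}\,\op{Z-Y}\le5e,\qquad\nuc{X-Y}\le9\sqrt r\,e .
\]
In particular $m_0\le5e$, and so $\rho_0\le\fro{Z-Y}+m_0\sqrt{d_1d_2}\le7de$.

If $\rho_0\le e$, then $V_0$ already satisfies \eqref{eq:guar} for this $X$. Otherwise the outer loop tries some $\rho\in[e,2e]$, and for that radius $\nuc{X-Y}\le\nu$. By Lemma~\ref{lem:learner}, some round $t$ satisfies
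\begin{equation}\label{eq:good}
\ip{G_t}{W-X}\le\zeta\nu .
\end{equation}

\paragraph{Step 4: this round is a repair step}
Suppose that it is a separation step. Where $H_{ij}>0$, let $s_{ij}=1$ if $\tW_{ij}$ is above the allowed interval, and $s_{ij}=-1$ if it is below. Since $X_{ij}$ lies in the interval, \eqref{eq:sketch} gives
\[
s_{ij}(W_{ij}-X_{ij})\ge\viol(\tW)_{ij}-\tilde u_i\tilde v_j=H_{ij}.
\]
Hence $\ip{G_t}{W-X}\ge\eta\nu/\ln d>\zeta\nu$, which contradicts \eqref{eq:good}.

\paragraph{Step 5: its candidate is accurate}
Let $V=\Rep(\tW)$ and decompose
\[
V-X=\Phi\odot(W-X)+\Phi\odot(\tW-W)+(\Rep(X)-X).
\]
We pair each term with $V-Z$.

For the first term, $\Phi\odot(V-Z)=gG_t$ with $0\le g\le2\sqrt L\op{V-Z}$, by Lemma~\ref{lem:repair}(d). So \eqref{eq:good} gives
\[
\ip{V-Z}{\Phi\odot(W-X)}\le g\zeta\nu\le\eta\nu\|V-Z\|_{(K)}.
\]
For the second, \eqref{eq:dual2}, \eqref{eq:sketch}, Lemma~\ref{lem:repair}(d) and $K\ge Lk\ge16L\eta^{-2}$ give
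\[
\ip{V-Z}{\Phi\odot(\tW-W)}\le\big(\tfrac32\eta\nu+4\nu\sqrt{L/K}\big)\|V-Z\|_{(K)}\le3\eta\nu\|V-Z\|_{(K)}.
\]
For the third, note that $\|u\|^2+\|v\|^2\le13\eta\nu$. Parts (b) and (c) of Lemma~\ref{lem:repair} and \eqref{eq:dual1} give
\[
\ip{V-Z}{\Rep(X)-X}\le20\eta\nu\|V-Z\|_{(K)}.
\]

Put $\theta=24\eta\nu\le432\sqrt r\,\eta e\le\varepsilon e/3$. Since $\|V-Z\|_{(K)}\le e+\fro{V-X}$,
\begin{equation}\label{eq:final}
\begin{aligned}
\fro{V-Z}^2-\fro{X-Z}^2&=2\ip{V-Z}{V-X}-\fro{V-X}^2\\
&\le2\theta e+2\theta\fro{V-X}-\fro{V-X}^2\\
&\le2\theta e+\theta^2\le\varepsilon e^2 .
\end{aligned}
\end{equation}
The output is at least as close to $Z$ as this candidate. As $X$ was arbitrary, \eqref{eq:guar} follows.\qed

\subsection{Extension to zero row sums}\label{app:rowsum}

Let $\Pi=I-\mathbf 1\mathbf 1^\top/d_2$. In forming $V_0$ and in the sketching step, use $Y\Pi$ and $\Pi B_t$ in place of $Y$ and $B_t$. Give $G_t\Pi$ to the learner. For $X=X\Pi$,
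\[
\ip{G_t}{W-X}=\ip{G_t\Pi}{A_tB_t^\top-(X-Y)} .
\]
Both $\fro{Y\Pi-X}$ and $\fro{Y-Y\Pi}$ are at most $5e$, so $\rho_0\le7de$ still holds. The proof above therefore applies to the candidates $V$.

Let $\mu_i$ be the mean of row $i$ of $V$. Record $V'_{ij}=(V_{ij}-\mu_i)/(1+|\mu_i|)$ in place of $V$. This matrix lies in the box and has zero row sums. For the box $\rank(V)\le K-1$, so $V'$ and $V'-V$ have rank at most $K$.

We have $\tW\mathbf 1=0$, $|V_{ij}-\tW_{ij}|\le\bar u_iv_j$ and $|V'_{ij}-V_{ij}|\le2|\mu_i|$. Hence $\fro{V'-V}\le2\fro{V-\tW}\le40\eta\nu$. By \eqref{eq:dual1}, the computation \eqref{eq:final} now gives
\[
\fro{V'-Z}^2-\fro{X-Z}^2\le2\theta e+2\theta^2,\qquad\theta=64\eta\nu .
\]
Dividing $\eta$ by four makes this at most $\varepsilon e^2$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from the following theorem of Khot \cite{Khot}, in the form stated in \cite{MS}.

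\begin{quote}
There is $c_0>0$ such that, for every sufficiently large integer $q$, there is an integer $D$ for which the following is NP-hard. Given a graph of maximum degree at most $D$, distinguish the case that it is $q$-colorable from the case that every independent set contains less than a fraction $q^{-c_0\log q}$ of the vertices.
\end{quote}

We choose $q$ in terms of $A$ and $M$ at the end. Let the graph have vertex set $[n]$, and set
\[
m=(D+1)(2D+3),\qquad r=6m,\qquad R=(A+1)r,\qquad h=2q^2n,\qquad\delta=\frac{n^{-2D-2}}{3q^2m^2}.
\]
The instance will contain $m$ copies of one gadget, at widely separated scales. If the graph is $q$-colorable, each copy can be repaired cheaply with rank three. The box prevents different copies from sharing rank.

\paragraph{Step 1: the gadget}
Color the graph greedily with $D+1$ colors. Let $S_{ij}=1$ if $i$ and $j$ receive the same color, and $S_{ij}=-1$ otherwise. With $N[j]$ the closed neighborhood of $j$, define
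\[
B_{ij}=S_{ij}\Big(1-\prod_{p\in N[j]}\frac{(i-p)^2}{n^2}\Big).
\]
The matrix $S$ has at most $D+1$ distinct rows. Each column of the second factor is a polynomial in $i$ of degree at most $2D+2$. Hence $\rank(B)\le m$. Moreover,
\[
B_{ii}=1,\qquad B_{ij}=-1\text{ on edges},\qquad|B_{ij}|\le1-n^{-2D-2}\text{ elsewhere}.
\]

\paragraph{Step 2: the instance}
Let $Z^\circ$ be the $m\times m$ block matrix with blocks
\[
Z^\circ_{ab}=\Big(1+\delta-\frac{(a-b)^2}{m^2}\Big)B,\qquad a,b\in[m].
\]
The scalar coefficients form a matrix of rank at most three, so $\rank(Z^\circ)\le3m$. The off-diagonal blocks lie in the box.

Put $\Lambda=Mmh$ and $w=\lceil4mn(2\Lambda)^R/\delta\rceil$. Obtain $Z$ from $Z^\circ$ by repeating each row of block row $a$ exactly $w^{2a}$ times, and each column of block column $b$ exactly $w^{2(m-b)}$ times. Since $m$ and $R$ are constants, $Z$ has size polynomial in $n$.

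For a block matrix $Q$, let $Q^w$ have blocks $w^{a-b}Q_{ab}$. This is a diagonal rescaling, so it preserves rank. Repeating the rows and columns of $Q$ as above gives a matrix of Frobenius norm $w^m\fro{Q^w}$. Let $\tau=w^m\delta\sqrt m\,h$.

\paragraph{Step 3: completeness}
Let $\chi:[n]\to[q]$ be a proper coloring, and put $E_{ij}=1-2(\chi(i)-\chi(j))^2$. Then $\rank(E)\le3$, $|E_{ij}|\le2q^2$, $E_{ii}=1$, and $E_{ij}\le-1$ on edges.

Subtract $\delta E$ from every diagonal block of $Z^\circ$. The result has rank at most $6m=r$. In a diagonal block, the diagonal entries become $1$ and the edge entries lie in $[-1,-1+2q^2\delta]$. The other entries have absolute value at most $1-n^{-2D-2}+3q^2\delta\le1$. Since $\fro E\le h$, repeating rows and columns gives $X\in\C_r$ with $\fro{Z-X}\le\tau$.

\paragraph{Step 4: the copies cannot share rank}
Now let the graph be arbitrary, and suppose that some $V\in\C_{Ar}$ has $\fro{Z-V}\le M\tau$. Choose one copy of each row and each column of $Z^\circ$, independently and uniformly, and let $V^\circ$ be the corresponding submatrix of $V$. Then
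\[
\mathbb E\,\fro{(Z^\circ-V^\circ)^w}^2=w^{-2m}\fro{Z-V}^2 .
\]
So for some choice, the matrix $F=(Z^\circ-V^\circ)^w/\delta$ satisfies
\[
\rank(F)\le R,\qquad\fro F\le M\sqrt m\,h\le\Lambda .
\]

For $a<b$, both $Z^\circ_{ab}$ and $V^\circ_{ab}$ lie in the box. The entries of $F_{ab}$ are therefore at most $2/(\delta w)$ in absolute value. Let $F'$ be $F$ with these blocks set to zero. It is block lower triangular, and
\[
\op{F'}\le\Lambda,\qquad\sigma_{R+1}(F')\le\op{F-F'}\le\frac{2mn}{\delta w}.
\]

Let $k_a$ be the number of singular values of $F_{aa}$ that exceed $1/2$. We claim that $\sum_ak_a\le R$. If not, choose $R+1$ such singular pairs, ordered by block, and pad the vectors with zeros. This gives matrices $P,Q$ with $R+1$ orthonormal columns. The matrix $P^\top F'Q$ is lower triangular, and its diagonal entries exceed $1/2$. Its singular values are at most those of $F'$. Thus
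\[
2^{-R-1}<\det(P^\top F'Q)\le\Lambda^R\,\frac{2mn}{\delta w}\le2^{-R-1},
\]
which is a contradiction.

\paragraph{Step 5: a large independent set}
Let $k_0=2R/m=12(A+1)$, which does not depend on $q$. Fewer than half of the diagonal blocks have $k_a>k_0$, and fewer than half have $\fro{F_{aa}}^2>2M^2h^2$. Choose a block with neither property.

Since $F_{aa}=((1+\delta)B-V^\circ_{aa})/\delta$ and $V$ lies in the box, the diagonal entries of $F_{aa}$ are at least $1$ and its edge entries are at most $-1$. Let $E'$ be obtained by discarding its singular values that are at most $1/2$. Each entry changes by at most $1/2$, so
\[
\rank(E')\le k_0,\qquad E'_{ii}\ge\tfrac12,\qquad E'_{ij}\le-\tfrac12\text{ on edges}.
\]

The SVD gives $E'_{ij}=\ip{x_i}{y_j}$ with $x_i,y_j\in\real^{k_0}$ and
\[
\sum_i\|x_i\|^2=\sum_j\|y_j\|^2=\nuc{E'}\le\sqrt{2k_0}\,Mh .
\]
At least $n/2$ vertices therefore have $\|x_i\|^2+\|y_i\|^2\le\varrho:=8\sqrt{2k_0}Mq^2$. If two of them, $i$ and $j$, are adjacent, then $\ip{x_i-x_j}{y_i}\ge1$, and so $\|x_i-x_j\|\ge\varrho^{-1/2}$.

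The ball of radius $\varrho^{1/2}$ in $\real^{k_0}$ is covered by $(1+6\varrho)^{k_0}$ balls of radius $\varrho^{-1/2}/3$. Among these vertices, those whose $x_i$ fall in one small ball form an independent set. Hence the graph has an independent set containing a fraction at least $\frac12(1+6\varrho)^{-k_0}$ of the vertices. This exceeds $q^{-c_0\log q}$ once $q$ is large in terms of $A$ and $M$.

An algorithm for the stated task thus returns error at most $M\tau$ in the first case of Khot's theorem, and cannot do so in the second.\qed

\section{Lemmas and proofs for Section~\ref{sec:app}}

\subsection{Proofs of Theorem~\ref{thm:avpg} and Corollary~\ref{cor:general}}

The one-step argument is that of \cite{AHHL,DZC}, with an extra term for the oracle error. Let $\Delta_t=X_t-\tX$, $Z=X_t-\frac2\alpha\nabla\loss(X_t)$ and $V=\widehat{\mathcal P}_\varepsilon(Z)$. Define
\[
\phi(U)=\ip{\nabla\loss(X_t)}{U-X_t}+\tfrac\alpha4\fro{U-X_t}^2 .
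\]
This equals $\frac\alpha4\fro{U-Z}^2$ up to a constant. Note that $X_t\in\C_{(t+1)K}$. The two sides of \eqref{eq:rsc} give
\[
h_{t+1}\le h_t+\frac{\phi(V)}{2\kappa}+\epsilon_\beta,\qquad\phi(\tX)\le-h_t-\tfrac\alpha4\fro{\Delta_t}^2+\epsilon_\alpha .
\]
By \eqref{eq:grad}, $\|Z-\tX\|_{(K)}\le3\kappa\fro{\Delta_t}+2\epsilon_\nabla/\alpha$. So \eqref{eq:guar} and $\varepsilon\le1/(18\kappa^2)$ give
\[
\phi(V)\le\phi(\tX)+\tfrac\alpha4\fro{\Delta_t}^2+2\varepsilon\epsilon_\nabla^2/\alpha .
\]
Combining these bounds,
\[
h_{t+1}\le\Big(1-\frac1{2\kappa}\Big)h_t+\frac{\epsilon_\alpha+2\varepsilon\epsilon_\nabla^2/\alpha}{2\kappa}+\epsilon_\beta .
\]
Part (a) follows by induction.

For part (b), apply \eqref{eq:rsc} and \eqref{eq:grad} at $\tX$. Every $X\in\C_{(t_0+1)K}$ satisfies
\[
\tfrac\alpha4\fro{X-\tX}^2-\frac{\epsilon_\nabla^2}\alpha-\epsilon_\alpha\le\loss(X)-\loss(\tX)\le\beta\fro{X-\tX}^2+\frac{\epsilon_\nabla^2}{2\beta}+\epsilon_\beta .
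\]
Let $\mathcal E=\epsilon_\nabla^2/\alpha^2+(\epsilon_\alpha+\kappa\epsilon_\beta)/\alpha$. Since $(1-\frac1{2\kappa})^{t_0}\le\frac1{48\kappa}$, part (a) yields
\[
\fro{\Delta_{t_0}}^2\le\tfrac1{12}\fro{\Delta_0}^2+O(\mathcal E).
\]
By \eqref{eq:guar}, the closing projection moves the iterate by at most $\sqrt2\fro{\Delta_{t_0}}$. It therefore multiplies the squared error by at most $(1+\sqrt2)^2<6$. Each period halves the squared error up to $O(\mathcal E)$, which proves (b).

For Corollary~\ref{cor:general}, let $\tX$ minimize $\loss$ over $\C_r$. The loss is regular at every rank with $\epsilon_\alpha=\epsilon_\beta=0$ and $\epsilon_\nabla=\fro{\nabla\loss(\tX)}$. Nonnegativity and smoothness give $\epsilon_\nabla^2\le2\beta\loss(\tX)$. Now apply part (a).\qed

\subsection{Proof of Lemma~\ref{lem:sampling}}

Put $\mathfrak e=Nmd\log d/n$ and $b=\sqrt{nd\log d/N}$. Our assumption on $n$ gives $b=\Omega(\log d)$. Let $E_\omega$ be the matrix unit at position $\omega$.

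\paragraph{Convexity and smoothness}
By \cite[Theorem 10.17]{Wai}, with probability $1-O(1/d)$ every matrix $\Delta$ satisfies
\[
\Big|\frac Nn\sum_i\Delta_{\omega_i}^2-\fro\Delta^2\Big|\le c_1\|\Delta\|_\infty\nuc\Delta\sqrt{\frac{Nd\log d}n}+c_2\|\Delta\|_\infty^2\frac{Nd\log d}n ,
\]
where $\|\Delta\|_\infty$ is the largest absolute entry. If $\Delta$ is a difference of two matrices in $\C_m$, the right side is at most $\frac12\fro\Delta^2+O(\mathfrak e)$. Since $\psi''(\xi)\le\psi''\le\frac14$ on $[-\xi,\xi]$, Taylor's theorem gives \eqref{eq:rsc} for any absolute constant $\beta\ge3/8$.

\paragraph{A uniform bound on sampled matrices}
We claim that, with probability $1-O(1/d)$,
\begin{equation}\label{eq:unif}
\Big\|\sum_iz_iE_{\omega_i}\Big\|_{(2m)}\le3\sqrt{n/N}\,\|z\|+O(\sqrt m\,b)\qquad\text{for all }z\in[-1,1]^n .
\end{equation}
For $\lambda>0$, let $f_\lambda(x)=\max_{|z|\le1}(zx-\lambda z^2/2)$. This function is $1$-Lipschitz and lies between $0$ and $\min\{|x|,x^2/(2\lambda)\}$. Let $S_\lambda$ be the supremum of $\sum_if_\lambda(U_{\omega_i})$ over all $U$ with $\rank(U)\le2m$ and $\fro U\le1$. The left side of \eqref{eq:unif} is at most $\lambda\|z\|^2/2+S_\lambda$.

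Let $s_i$ be independent random signs. Symmetrization, contraction and the matrix Bernstein inequality \cite{Tro} give
\[
\mathbb ES_\lambda\le\frac n{2\lambda N}+2\sqrt{2m}\,\mathbb E\Big\|\sum_is_iE_{\omega_i}\Big\|_{\mathrm{op}}\le\frac n{2\lambda N}+O(\sqrt m\,b).
\]
As a supremum of sums of independent terms in $[0,1]$, the variable $S_\lambda$ is self-bounding. Hence $\Pr(S_\lambda>2\,\mathbb ES_\lambda+3x)\le e^{-x}$ \cite[Theorem 6.12]{BLM}. With probability $1-O(1/d)$, we thus have
\[
S_\lambda\le\frac n{\lambda N}+O(\sqrt m\,b)\qquad\text{for all }\lambda=2^{-j},\ 0\le j\le\ell .
\]
For $z\ne0$, let $\lambda_*=\sqrt{n/N}/\|z\|$, which is at least $1/d$. If $\lambda_*\le1$, choose $\lambda$ within a factor two of $\lambda_*$. Otherwise choose $\lambda=1$, and note that $\|z\|^2<n/N\le1$. In both cases \eqref{eq:unif} follows.

\paragraph{The gradient bound}
For $X\in\C_m$ and $\Delta=X-\tX$,
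\[
\nabla\loss(X)-\nabla\loss(\tX)=\frac Nn\sum_iz_iE_{\omega_i},\qquad|z_i|\le\min\{1,|\Delta_{\omega_i}|/4\}.
\]
By \eqref{eq:unif} and the first paragraph, its $\|\cdot\|_{(2m)}$ norm is at most $\fro\Delta+O(\sqrt{\mathfrak e})$. Finally, the matrix Bernstein inequality gives $\op{\nabla\loss(\tX)}=O(Nb/n)$ with probability $1-O(1/d)$. Hence $\|\nabla\loss(\tX)\|_{(2m)}=O(\sqrt{\mathfrak e})$, and \eqref{eq:grad} holds with $\beta=1$.\qed

\end{document}
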